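# POLICY-INVARIANT GAP-FREE CLASSIFICATION TESTING WITH EXACT ERROR RATES UNDER THE 2PL MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gap-free classification tests bound the probability of a wrong pass/fail decision at every ability and under every predictable item policy. The probability itself still varies with both. We ask whether the bounds can be made equalities, and show that they can under a known two-parameter logistic model with bounded item parameters. One randomized rule fails every examinee above the cutoff with probability exactly $\alpha_0$ and passes every examinee below it with probability exactly $\alpha_1$, even if an adversary selects the items and never repeats one. More generally, any pass curve that is bounded away from zero and one, and is smooth apart from a jump $J$ at the cutoff, can be realized under all policies at once. At distance $\delta$ from the cutoff, the rule consumes expected Fisher information at most $(2|J|+o(1))\delta^{-2}\log\log(1/\delta)$. An extension of Farrell's lower bound to adaptive item selection shows that this constant is optimal under every policy. The main tool is a Bernoulli factory for adversarially chosen, non-identical coins.

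## 1 INTRODUCTION

A computerized classification test (CCT) administers items until it can place an examinee above or below a cutoff. Anonymous (2026) recently constructed gap-free CCTs for the two-parameter logistic (2PL) model. These tests need no indifference region, and their two directional errors are at most $\alpha_0$ and $\alpha_1$ under any predictable item policy.

An upper bound does not give examinees equal chances. Two people of the same ability pass with different probabilities if they are routed to different items. Two groups of qualified people fail at different rates if one group lies closer to the cutoff. Both effects are the subject of well-known negative results. Lord (1980, Chapter 13) showed that transforming scores cannot make two forms equitable, in the sense of giving the same score distribution at every ability, unless the forms are perfectly reliable or strictly parallel. Borsboom et al. (2008) showed that a test obeying the same measurement model in two groups generally violates *selection invariance*, which requires equal sensitivity and specificity.

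Gap-free tests suggest a way around both results. Their length is unbounded, and their pass probability is discontinuous at the cutoff. It is therefore conceivable that the pass probability is an exact step function, and the same step function under every item policy. We show that this is possible and determine its cost. Our contributions are:

- a rule that realizes any smooth pass curve bounded away from zero and one, exactly and with finite mean length, under all predictable policies at once (Theorem 3.3);
- a gap-free rule that does the same for curves with a jump $J$, with leading constant $2|J|$, and in particular makes both error bounds equalities (Theorem 4.2 and Corollary 4.3);
- a matching lower bound for every rule and policy, which supplies the adaptive-design form of Farrell's theorem left open by Anonymous (2026, Appendix B.7) (Theorem 4.4); and
- proofs that policy invariance requires unbounded length and that a step curve requires non-monotone scoring (Proposition 5.1).

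The closest earlier results are of two kinds. Robbins & Siegmund (1974) attain the lower bound of Farrell (1964) for i.i.d. observations, with error probabilities that vary with the parameter. Bernoulli factories realize prescribed probabilities exactly, but they rely on repeated tosses of the same coin (Keane & O'Brien, 1994; Nacu & Peres, 2005; Holtz et al., 2011). For identical items, the two can be combined: feeding independent runs of a gap-free test into a Nacu–Peres factory gives a step curve at the right order of cost. Under an unknown policy the runs have no common bias, and this argument fails. Our technical contribution is exact simulation without identical coins, together with the sharp cost of a jump. Appendix A gives further comparisons and credits the standard tools.

The claims are possibility and optimality theorems for a correctly specified model with an unlimited item supply. The lower-order constants are very large, and we report no experiments.

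## 2 PROBLEM SETUP

An item $j=(a_j,b_j)$ belongs to a compact rectangle $\mathcal J$ with nonempty interior and smallest discrimination $a_{\min}>0$. At ability $\theta\in\mathbb R$,
$$Y_t\mid\mathcal F_{t-1}\sim\mathrm{Bern}(p_{j_t}(\theta)),\qquad p_j(\theta)=\sigma(a_j(\theta-b_j)),$$
where $\sigma$ is the logistic function. The field $\mathcal F_{t-1}$ contains everything that precedes response $t$, including auxiliary random draws.

A *policy* $\pi$ is any predictable, possibly randomized choice of the items $j_t\in\mathcal J$. A *rule* observes the items and responses, may randomize, and at a stopping time $\tau$ returns "pass" or "fail". The rule neither chooses the items nor knows $\pi$. For a cutoff $\theta_c$ and positive levels with $\alpha_0+\alpha_1<1$, the usual gap-free requirement is
$$\Pr\nolimits_\theta^\pi(\text{fail})\le\alpha_0\quad(\theta\ge\theta_c),\qquad \Pr\nolimits_\theta^\pi(\text{pass})\le\alpha_1\quad(\theta\le\theta_c).\tag{1}$$
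A rule is *policy-invariant* if its *pass curve* $\theta\mapsto\Pr_\theta^\pi(\text{pass})$ is the same for all $\pi$.

We measure cost by the accumulated Fisher information at the cutoff,
$$\mathcal I_t=\sum_{i\le t}I_{j_i},\qquad I_j=a_j^2p_j(\theta_c)(1-p_j(\theta_c)).$$
By compactness, $0<I_{\min}\le I_j\le I_{\max}$, so $\mathcal I_\tau$ is comparable to $\tau$. Put $\delta=|\theta-\theta_c|$.

A change of ability unit leaves $\delta^2\mathcal I_t$ unchanged. In the constructions we choose the unit so that $a_{\min}=20$, and we write functions of ability as functions of
$$x=\sigma(4(\theta-\theta_c))-\tfrac12=(\theta-\theta_c)+O(\delta^3).$$
Let $\mathcal C$ be the set of $C^4$ functions of $x\in\mathbb R$ that are constant on $(-\infty,-\frac12]$ and on $[\frac12,\infty)$. It contains every $C^4$ function of $\theta$ that is constant near $\pm\infty$, and every $p_j$ (Lemma C.1). We use the submultiplicative norms $\|g\|_{C^r}=\sum_{i\le r}\|g^{(i)}\|_\infty/i!$.

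A *sign* is a $\pm1$-valued random variable. We fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Constants $C$ may depend on $\mathcal J$ and $\theta_c$. Constants $C(\theta)$ may also depend on $\theta$ and are bounded on bounded sets.

The continuation of a policy after any history is again a policy. Hence a policy-invariant subroutine keeps its output law, and any cost bound that is uniform in $\pi$, conditionally on the past. We use this whenever subroutines are composed.

## 3 A POLICY-INVARIANT CCT FOR SMOOTH PASS CURVES

The plan is to convert an arbitrary item stream into i.i.d. signs of mean $x$. Once such signs are available, the following quantitative variant of known factories produces any smooth curve.

**Proposition 3.1 (Identical signs).** *Let $g\in\mathcal C$ satisfy $|g|\le1-s$ and $\|g\|_{C^4}\le M$, where $s>0$ and $M\ge1$. A sign of mean $g(x)$ can be produced from $N$ i.i.d. signs of mean $x$. Here $N$ is drawn in advance from a law depending only on $(M,s)$, and $\mathbb EN\le C\sqrt M/s$.*

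We next estimate a smooth function from a bounded block of arbitrary items. The bias of the estimate depends on the unknown policy. It can nevertheless be written as the mean of a small function that is computed from the transcript.

**Proposition 3.2 (A block with a known remainder).** *Let $r,\eta\in(0,\frac12)$ and $M\ge1$. Suppose that $|g|\le1$, that $\|g\|_{C^5}\le M$, and that $g$ is constant on each component of $\{|x|\ge\frac12-r\}$. From at most $(CM/(r\eta))^C$ items one can compute a number $Z$ and a function $e\in\mathcal C$ such that $|Z|\le\|g\|_\infty$ and $\|e\|_{C^4}\le\eta$ on every path, and*
$$\mathbb E_\theta^\pi[Z+e(x)]=g(x)\qquad\text{for all }\theta,\pi.$$

Proposition 3.1 could supply the missing term $e(x)$, but it needs the very signs we are trying to produce. We obtain them by recursion. Since $e$ is small, the recursion is rarely invoked.

To cover the whole ability line, we split $x$ into pieces. Put $\chi_i(x)=\chi(4^i(\frac12-|x|))$ and $\omega(x)=\chi(2x+\frac32)-\frac12$, and define
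$$g_7=\omega+(x-\omega)\chi_7,\qquad g_i=(x-\omega)(\chi_i-\chi_{i-1})\quad(i\ge8).$$
Then $\sum_{i\ge7}g_i(x)=x$ for $|x|<\frac12$. Let $w_i=32\cdot4^{-i}$ for $i\ge8$, and let $w_7=1-\sum_{i\ge8}w_i$.

For $i\ge8$, *gate $i$* opens if the average of $2^i$ signs has absolute value at least $\frac12-3\cdot2^{-i/2}$. Let $\gamma_i(x)$ be the probability of this event for i.i.d. signs of mean $x$, and put $\gamma_7=1$. Finally, let $C_0\ge1$ bound $\mathbb EN$ in Proposition 3.1 for $(M,s)=(1,\frac12)$, and set $\eta_0=1/(4C_0)$.

**Algorithm 1: Reference sign**

1. Draw $i\ge7$ with probability $w_i$.
2. If $i\ge8$, call Algorithm 1 a total of $2^i$ times and apply gate $i$ to the outputs. If the gate stays closed, return a fair sign.
3. Apply Proposition 3.2 to $\tilde g_i=g_i/(w_i\gamma_i)$ with tolerance $\eta_0/2$, obtaining $(Z,e)$.
4. With probability $1-\eta_0$, return a sign of mean $Z/(1-\eta_0)$. Otherwise apply Proposition 3.1 to $e/\eta_0$, with inputs obtained by calling Algorithm 1, and return its output.

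**Theorem 3.3 (Smooth pass curves).** *For all $\theta$ and $\pi$, Algorithm 1 returns a sign of mean exactly $x$ and uses at most $C(\theta)$ items on average. Consequently, let $f\in\mathcal C$ satisfy $0<s\le f\le1-s$ and $\|f\|_{C^4}\le M$, with $M\ge1$. Then $f$ is the pass curve of a policy-invariant rule with*
$$\sup_\pi\mathbb E_\theta^\pi\tau\le C(\theta)\sqrt M/s.\tag{2}$$

**Proof idea and interpretation.** Each call makes at most $\frac12$ further calls on average, so the recursion terminates. For the same reason, the worst bias over all policies is at most half of itself, and is therefore zero. The gates keep the expensive pieces, which concern extreme abilities, from inflating the mean length. Appendices B.1–B.3 give the proofs.

Below, to *toss $f$* means to run the rule of Theorem 3.3 and read "pass" as heads.

## 4 A GAP-FREE CCT WITH EXACT ERROR RATES

The bound (2) loses a constant factor and does not allow a jump. We therefore first search for the scale of $\delta$, and then toss a curve that is smooth at that scale. Only one step of the search has to be fully efficient.

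For $z\ge1$ and $V>0$, put $\phi(y)=\chi(|y|-z+1)$ and $\psi(x)=1-\chi(V^{2/5}|x|)$. With $\xi$ standard normal, define
$$F_{V,z}(x)=1-\psi(x)\bigl(1-\mathbb E\,\phi(\sqrt Vx+\xi)\bigr).$$
Near the cutoff, this is the power function of a smoothed two-sided Gaussian test with information $V$.

**Proposition 4.1 (Exact Gaussian power at full efficiency).** *There is $V_0$ such that, whenever $V\ge V_0$, $z\ge1$ and $V^{-1/10}\le s\le\frac14$, the function $s+(1-2s)F_{V,z}$ is the pass curve of a policy-invariant rule with*
$$\sup_\pi\mathbb E_\theta^\pi\mathcal I_\tau\le V+C(\theta)V^{19/20}.$$

The search has stages $k\ge k_0$, where $k_0$ is large. Set
$$\epsilon_k=\frac1{\log\log k},\qquad u_k=\exp(-k\epsilon_k),\qquad v_k=\epsilon_ku_k,\qquad s_k=\frac1{k\log k},$$
$$z_k=(1+4\epsilon_k)\sqrt{2\log k},\qquad V_k=2(1+5\epsilon_k)^2u_{k+1}^{-2}\log k.$$
Stage $k$ consists of a cheap screen and a confirmation, whose heads probabilities are
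$$S_k=\epsilon_k^2+(1-2\epsilon_k^2)\,\chi\Bigl(1+\frac{|x|-u_{k+1}}{u_k-u_{k+1}}\Bigr),\qquad G_k=s_k+(1-2s_k)F_{V_k,z_k}.$$
The search ends when both give heads. Write
$$A_k=S_kG_k,\qquad R_k=\prod_{k_0\le l<k}(1-A_l),\qquad Q=\lim_{k\to\infty}R_k(0).$$
Thus $R_kA_k$ is the probability of ending at stage $k$. An ending is premature if $|x|$ is much smaller than $u_k$. We discount such endings through
$$\zeta_k(x)=\chi(2|x|/v_k),\qquad \Sigma=\sum_{k\ge k_0}R_kA_k\zeta_k.$$

Now let the target curve $f$ equal $f_-$ below the cutoff and $f_+$ above it. Assume that $f_\pm\in\mathcal C$ take values in $(0,1)$ and that $J=f_+(0)-f_-(0)\ne0$. Put $g=2f-1$, $\nu=f_+(0)+f_-(0)-1$ and $\zeta=\zeta_{k_0}$, and define
$$\rho=(1-\zeta)\frac{|J|}Q+\zeta\,\frac{1-\|g\|_\infty}2,\qquad g^{\rm reg}=\frac{(1-\zeta)\nu+\zeta g}{1-\rho},\qquad g^{\rm sing}=\frac{(1-\zeta)(g-\nu)}\rho.$$
Finally, let $m_k=\zeta_kg^{\rm sing}/\Sigma$, with $m_k(0)=0$.

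**Algorithm 2: Policy-invariant gap-free CCT**

1. Toss $\rho$. On tails, return the decision obtained by tossing $(1+g^{\rm reg})/2$.
2. For $k=k_0,k_0+1,\ldots$:
   - Toss $S_k$. On tails, go to the next stage.
   - Run the rule of Proposition 4.1 for $G_k$. On tails, go to the next stage.
   - Return the decision obtained by tossing $(1+m_k)/2$.

**Theorem 4.2 (Exact pass curve and mean cost).** *For $k_0$ large enough in terms of $f$, $\mathcal J$ and $\theta_c$, Algorithm 2 is well defined. Under every policy and at every $\theta\ne\theta_c$, it has finite mean length and passes with probability exactly $f$. At $\theta_c$ it passes with probability $\min f_\pm(0)$ and fails with probability $1-\max f_\pm(0)$. As $\delta\downarrow0$,*
$$\sup_\pi\mathbb E_{\theta_c\pm\delta}^\pi\,\mathcal I_\tau\le(2|J|+o(1))\frac{\log\log(1/\delta)}{\delta^2}.\tag{3}$$

Taking $f_-=\alpha_1$ and $f_+=1-\alpha_0$ answers our question.

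**Corollary 4.3 (Exact error rates).** *One rule satisfies both inequalities in (1) with equality, at every ability and under every policy. It obeys (3) with $|J|=1-\alpha_0-\alpha_1$. In every population that follows the model, its sensitivity is $1-\alpha_0$ and its specificity is $1-\alpha_1$ among examinees off the cutoff. This remains true when different populations receive different item policies.*

**Proof idea and interpretation.** The screens have total cost $o(\delta^{-2}\log\log(1/\delta))$. They ensure that essentially one confirmation is run, at the stage where $u_k\approx\delta$. Division by $\Sigma$ makes the later stages compensate exactly for premature endings. Near the cutoff, the search is entered with probability $|J|/Q$ and reaches the relevant stage with probability about $Q$. The product gives the factor $|J|$. Appendices B.4 and B.5 contain the proofs.

The next result applies to all rules, including those designed for one known policy.

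**Theorem 4.4 (Farrell's bound under adaptive item selection).** *Fix any rule and any policy $\pi$, and let $q=\Pr_{\theta_c}^\pi(\tau=\infty)$. On each side of the cutoff,*
$$\limsup_{\delta\downarrow0}\frac{\delta^2\,\mathbb E_{\theta_c\pm\delta}^\pi\,\mathcal I_\tau}{\log\log(1/\delta)}\ge2q.$$
*If the rule satisfies (1), then $q\ge1-\alpha_0-\alpha_1$. If it stops almost surely off the cutoff and its pass curve under $\pi$ has a jump $J$ there, then $q\ge|J|$.*

Hence, under each policy, the rule of Corollary 4.3 has the smallest worst-scale constant among all rules satisfying (1). Exact errors and policy invariance cost nothing in this first-order sense. For identical centered items of discrimination $a$, the mean length is at most
$$\bigl(8(1-\alpha_0-\alpha_1)+o(1)\bigr)(a\delta)^{-2}\log\log(1/\delta).$$
The corresponding constant in the bound of Anonymous (2026, Theorem 4.2) is $32$.

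## 5 WHAT EXACTNESS REQUIRES

Our rules have unbounded length, and a correct answer need not always help the examinee. Both features are forced.

**Proposition 5.1 (Necessary features).**

*(a) A policy-invariant rule of bounded length has a constant pass curve.*

*(b) Fix a deterministic item sequence and a rule whose pass probability is $\alpha_1$ below the cutoff and $1-\alpha_0$ above it. Its conditional pass probability given the response sequence is not coordinatewise nondecreasing.*

Appendix B.7 proves both parts. They explain why our results are consistent with the classical negative results, which concern fixed forms and thresholded scores.

## 6 CONCLUSION

In the 2PL model, the pass curve of a sequential test can be prescribed in advance and made independent of item selection. Smooth curves need finite mean length, and a jump $J$ has the optimal worst-scale cost $2|J|\delta^{-2}\log\log(1/\delta)$. In particular, a gap-free test can make its decision exactly equitable and exactly selection-invariant while keeping the optimal Farrell constant.

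The invariance concerns the decision only, since test length still depends on the ability and the policy. We do not know whether auxiliary randomization can be removed, or which curves admit rules that are both policy-invariant and monotone. Constructions with usable constants are also open.

## ETHICS STATEMENT

Equal error rates are achieved by letting examinees far from the cutoff be misclassified as often as borderline ones. Non-monotone scoring may also reward strategic answering, which the model excludes. The results describe what two fairness criteria permit and require. They are not a recommendation to deploy the step rule.

## A RELATED WORK

### A.1 Equity and selection invariance

Heesen & Romeijn (2023) correct and generalize the results of Borsboom et al. (2008). In machine learning, selection invariance is called equalized odds. Hardt et al. (2016) obtain it by randomized post-processing for specified groups with known score distributions. Corollary 4.3 uses neither group labels nor population distributions. The idea that a random sample size can free a power function from a nuisance goes back to Stein (1945). Here the nuisance is an entire adaptive policy.

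### A.2 Bernoulli factories

Keane & O'Brien (1994) characterize the functions that can be simulated from an i.i.d. coin. Nacu & Peres (2005) and Holtz et al. (2011) relate smoothness to the tail of the running time. Proposition 3.1 combines their degree doubling and corrected Bernstein approximation with a randomized telescoping sum, as in Rhee & Glynn (2015). We prove it only because we need its dependence on $M$ and $s$.

Multiparameter factories use several coins, but the algorithm chooses which coin to toss and may toss it again (Paes Leme & Schneider, 2023). Our input is closer to the adversarial sources of Santha & Vazirani (1986), except that each bias is an announced function of one unknown parameter. Subcritical recursion is a familiar device in perfect sampling; see, for example, Anand & Jerrum (2022).

### A.3 Sequential tests

Bartroff et al. (2008) prove small-error optimality for adaptive mastery tests with an indifference region. Agrawal et al. (2026) extend the order of Farrell's bound to general classes of i.i.d. laws. Our proof of Theorem 4.4 uses a change of measure over disjoint time windows, as in that line of work (see also Chen & Li, 2015). We run it on the information clock and keep the sharp constant. Proposition 4.1 starts from Lindeberg's interpolation for martingales (Bolthausen, 1982). The added step is to record the interpolation error as a function of ability and then simulate it exactly.

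## B PROOFS

**Roadmap.** Appendices B.1–B.3 treat smooth curves, and B.4 and B.5 treat the gap-free rule. Appendices B.6 and B.7 prove the lower bound and the necessary features. Elementary estimates are collected in Appendix C.

### B.1 Identical signs

*Proof of Proposition 3.1.* Comparing $g''$ with a central second difference of step $M^{-1/4}$ gives $\|g''\|_\infty\le C\sqrt M$. On $[-1,1]$, put
$$h(y)=\tfrac12(1-y^2)g''(y),\qquad \hat g_n=g-h/n.$$
Let $\bar X_n$ be the average of the first $n$ input signs.

Given $\bar X_{2n}=y$, the law of $W=\bar X_n-y$ does not depend on $x$. It is symmetric, and the variance formula for sampling without replacement gives $\mathbb EW^2=(1-y^2)/(2n-1)$. Moreover, $W=(2n)^{-1}\sum_{i\le n}(X_i-X_{n+i})$. Given also the unordered pairs $\{X_i,X_{n+i}\}$, this is a Rademacher sum with coefficients at most $1/n$, so $\mathbb EW^4\le3/n^2$.

Taylor's theorem now yields
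$$\mathbb E[\hat g_n(\bar X_n)\mid\bar X_{2n}=y]=g(y)+\frac{h(y)}{2n-1}-\frac{h(y)}n+O(M/n^2).$$
Therefore the known function
$$\Delta_n(y)=\hat g_{2n}(y)-\mathbb E[\hat g_n(\bar X_n)\mid\bar X_{2n}=y]$$
satisfies $|\Delta_n|\le C_1M/n^2$. Since $\mathbb E\hat g_n(\bar X_n)\to g(x)$, we have, with $n_i=2^in_0$,
$$g(x)=\mathbb E\hat g_{n_0}(\bar X_{n_0})+\sum_{i\ge0}\mathbb E\Delta_{n_i}(\bar X_{2n_i}).$$

Take $n_0=\lceil C_2\sqrt M/s\rceil$ with $C_2$ large, and put $\lambda_i=C_1M/n_i^2$. Then $|\hat g_{n_0}|\le1-s/2$ and $\lambda:=\sum_i\lambda_i\le s/2$. With probability $\lambda_i$, read $2n_i$ inputs and return a sign of mean $\Delta_{n_i}(\bar X_{2n_i})/\lambda_i$. With probability $1-\lambda$, read $n_0$ inputs and return a sign of mean $\hat g_{n_0}(\bar X_{n_0})/(1-\lambda)$. The output has mean $g(x)$, and
$$\mathbb EN\le n_0+4C_1M/n_0\le C\sqrt M/s.\qquad\square$$

### B.2 The block and its remainder

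*Proof of Proposition 3.2.* Let $m\ge5$ and $L$ be integers and let $h\in(0,1)$, all to be chosen. Partition $\mathcal J$ into $K\le Ch^{-2}$ cells of diameter at most $h$, and fix a representative item in each cell. Within each cell, collect the arriving items into consecutive groups of size $m$. Stop after the response to the item that opens the $L$th group overall. At most $mL$ items are used, and at most $K$ groups are incomplete.

For a representative $j$, write $g=\Gamma_j\circ p_j$ as in Lemma C.1(b). Suppose a group in the cell of $j$ has received $i$ responses, of which $k$ are correct. Assign it the value
$$U_{i,k}(x)=\mathbb E\,\Gamma_j\Bigl(\frac{k+\mathrm{Bin}(m-i,p_j(x))}m\Bigr).$$
A complete group has a constant value, bounded in modulus by $\|g\|_\infty$. By Lemma C.1, all values lie in $\mathcal C$ and satisfy
$$\|U_{i,k}\|_{C^4}\le Cm^4,\qquad \|U_{0,0}-g\|_{C^4}\le M(C/r)^Cm^{-1/2}.\tag{4}$$

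Let $\bar\jmath_t$ be the representative of the cell containing $j_t$. Let $(i,k)$ be the state of its group before response $t$, and put $D_t=U_{i+1,k+1}-U_{i+1,k}$. This function is predictable. Since
$$U_{i,k}=p_{\bar\jmath_t}U_{i+1,k+1}+(1-p_{\bar\jmath_t})U_{i+1,k},$$
the response changes the value of the group by $D_t\cdot(Y_t-p_{\bar\jmath_t})$. Summing over all groups gives
$$\sum_{\rm groups}U_{\rm final}=Lg+\sum_{\rm groups}(U_{0,0}-g)+\sum_tD_t\,(p_{j_t}-p_{\bar\jmath_t})+\sum_tD_t\,(Y_t-p_{j_t}).$$
At the true $x$, the last sum is a martingale at a bounded stopping time. It has mean zero under every policy.

Define
$$Z=\frac1L\sum_{\rm complete}U_{\rm final},$$
$$e=\frac1L\Bigl[\sum_{\rm incomplete}U_{\rm final}-\sum_{\rm groups}(U_{0,0}-g)-\sum_tD_t\,(p_{j_t}-p_{\bar\jmath_t})\Bigr].$$
Then $\mathbb E_\theta^\pi[Z+e(x)]=g(x)$ and $|Z|\le\|g\|_\infty$. By (4) and Lemma C.1(a),
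$$\|e\|_{C^4}\le\frac{Cm^4}{h^2L}+\frac{M(C/r)^C}{\sqrt m}+Cm^5h.$$
Choose $m$, then $h$, then $L$, so that each term is at most $\eta/3$. Each of $m$, $1/h$ and $L$ can be taken polynomial in $M/(r\eta)$. $\square$

### B.3 The reference sign

*Proof of Theorem 3.3.* **The steps are well defined.** Let $i\ge8$. On the support of $g_i$ we have $4^{-i}\le\frac12-|x|\le8\cdot4^{-i}$. There $|g_i|\le8\cdot4^{-i}$, and Chebyshev's inequality gives $\gamma_i\ge\frac34$. Hence $|\tilde g_i|\le\frac13$. Also $|g_7|\le\frac12$ and $w_7\ge\frac34$, so $|\tilde g_7|\le\frac23$. Thus $|Z|\le1-\eta_0$ and $\|e/\eta_0\|_{C^4}\le\frac12$, as step 4 requires.

Applying Lemma C.1(c) to $\gamma_i$ gives $\|\tilde g_i\|_{C^5}\le C^i$. Proposition 3.2 with $r=4^{-i}$ then bounds the length of step 3 by some $N_i\le C^i$.

**Termination.** The number of calls made directly by an invocation is bounded by a variable determined by its own fresh random draws. The mean of this variable is at most
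$$\sum_{i\ge8}w_i2^i+\eta_0C_0=\tfrac14+\tfrac14=\tfrac12.\tag{5}$$
The call tree is therefore contained in a subcritical Galton–Watson tree. It is finite almost surely, and its mean size is at most $2$.

**Exactness.** Fix $\theta$, and let $\beta\le2$ be the supremum over policies of the absolute difference between the mean output and $x$. Given the past, each recursive output has mean within $\beta$ of $x$. By successive coupling, $n$ such outputs are within total variation distance $n\beta/2$ of $n$ i.i.d. signs of mean $x$.

Hence gate $i$ opens with probability within $2^i\beta$ of $\gamma_i(x)$. Given any history at the start of step 3, the mean output is within $\eta_0C_0\beta$ of
$$\mathbb E\Bigl[(1-\eta_0)\frac Z{1-\eta_0}+\eta_0\frac{e(x)}{\eta_0}\Bigr]=\tilde g_i(x).$$
Since $\sum_iw_i\gamma_i\tilde g_i=x$, equation (5) gives $\beta\le\beta/2$. Thus $\beta=0$.

**Cost.** Given the history at its start, an invocation itself administers at most $\sum_iw_i\gamma_i(x)N_i$ items on average. On any compact subset of $(-\frac12,\frac12)$, Hoeffding's inequality gives $\gamma_i\le2\exp(-c2^i)$ for some $c>0$ and all large $i$. The sum is therefore at most $C(\theta)$. Summing over invocations at most doubles this bound.

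Successive runs of Algorithm 1 give i.i.d. signs of mean $x$. Applying Proposition 3.1 to $2f-1$ proves (2). $\square$

### B.4 Exact Gaussian power

*Proof of Proposition 4.1.* Administer items until the first time $n$ with $\mathcal I_n>V-I_{\max}$. Then $\mathcal I_n\le V$ and $n\le V/I_{\min}$. Write $a_t$, $p_t(x)$ and $I_t$ for the quantities attached to $j_t$. Our choice of $x$ gives $a_tp_t'(0)=I_t$. Put
$$\mu=\sqrt Vx,\qquad Z_t=V^{-1/2}\sum_{i\le t}a_i(Y_i-p_i(0)),\qquad r_t=1-\mathcal I_t/V.$$

The function $H(r,y)=\mathbb E\phi(y+\sqrt r\,\xi)$ satisfies $H_r=\frac12H_{yy}$. Each of its $y$-derivatives is bounded uniformly in $r$ and $z$. Define functions of $\mu$ by
$$W_t=H(r_t,Z_t+r_t\mu),$$
$$B_t=p_t(x)\,W_t|_{Y_t=1}+(1-p_t(x))\,W_t|_{Y_t=0}-W_{t-1},$$
$$e=W_n-\phi(Z_n)-\sum_{t\le n}B_t.$$
All of them can be computed from the transcript. At the true $\mu$, the process $W_t-\sum_{i\le t}B_i$ is a martingale. Hence, under every policy,
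$$\mathbb E_\theta^\pi[\phi(Z_n)+e]=W_0=\mathbb E\phi(\mu+\xi).\tag{6}$$

We bound $e$ on the support of $\psi$, where $|\mu|\le2V^{1/10}$. Write $O^*(b)$ for a function whose $\mu$-derivatives of orders $0$ to $4$ are at most $Cb$ in modulus on this range. For either value of $Y_t$, the increment of $Z_t+r_t\mu$ is
$$X_t=V^{-1/2}a_t(Y_t-p_t(0))-I_t\mu/V=O^*(V^{-1/2}).$$
By Lemma C.1(a), its conditional moments satisfy
$$\mathbb EX_t=V^{-1/2}a_t\bigl(p_t(x)-p_t(0)-p_t'(0)x\bigr)=O^*(V^{-13/10}),$$
$$\mathbb EX_t^2=a_t^2p_t(x)(1-p_t(x))/V+(\mathbb EX_t)^2=I_t/V+O^*(V^{-7/5}).$$

Expand $H$ at the point $(r_t,Z_{t-1}+r_{t-1}\mu)$, whose second coordinate is affine in $\mu$ with slope in $[0,1]$. Taylor's formula with integral remainder gives
$$W_t=H+H_yX_t+\tfrac12H_{yy}X_t^2+O^*(V^{-3/2}),$$
$$W_{t-1}=H+\tfrac12H_{yy}I_t/V+O^*(V^{-2}).$$
Therefore $B_t=O^*(V^{-13/10})$. Since $r_n\le I_{\max}/V$, we also have $W_n-\phi(Z_n)=O^*(V^{-9/10})$. It follows that $e=O^*(V^{-3/10})$ on every path.

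Now consider the random function of $x$
$$\widehat F=1-\psi\cdot\bigl(1-\phi(Z_n)-e\bigr)\in\mathcal C.$$
By (6), its value at the true $x$ has mean $F_{V,z}(x)$. We have $\|\psi\|_{C^4}\le CV^{8/5}$, and Leibniz's rule gives $\|\psi e\|_{C^4}\le CV^{2-3/10}$. For large $V$, the function $s+(1-2s)\widehat F$ therefore takes values in $[s/2,1-s/2]$ and has norm at most $CV^{17/10}$.

Finish by tossing this function. The overall pass probability is $s+(1-2s)F_{V,z}$. By (2), the toss costs at most $C(\theta)V^{17/20}/s\le C(\theta)V^{19/20}$. $\square$

### B.5 The gap-free rule

Put $d_k=\epsilon_k^2s_k$. As a function of real $k$, this is the negative derivative of $\epsilon_k$, and it is decreasing. Hence $\sum d_k<\infty$ and $\sum_{l\ge k}d_l\ge\epsilon_k$. We also use
$$\log(u_k/u_{k+1})\sim\epsilon_k,\qquad u_k-u_{k+1}\sim v_k,\qquad V_k\sim2u_k^{-2}\log k.\tag{7}$$

**Lemma B.1 (One stage).** *As $k\to\infty$, $G_k\to1$ uniformly on $|x|\ge u_{k+1}$. For large $k$ and $|x|\le v_k$,*
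$$d_k\le A_k\le2d_k,\qquad v_k^i|A_k^{(i)}|\le d_k\quad(1\le i\le4).$$

*Proof.* Write $F_k=F_{V_k,z_k}$. If $|x|\ge u_{k+1}$, then $\sqrt{V_k}|x|-z_k\ge\epsilon_k\sqrt{2\log k}\to\infty$. Since $F_k\ge\mathbb E\phi(\sqrt{V_k}x+\xi)$, the first claim follows.

If $|x|\le v_k$ and $k$ is large, then $\psi=1$, $S_k=\epsilon_k^2$ and $\sqrt{V_k}|x|\le2\epsilon_k\sqrt{2\log k}$. The function $\phi$ vanishes on $[-z_k,z_k]$. So, for $0\le i\le4$,
$$v_k^i|F_k^{(i)}(x)|\le C(\log k)^2\Pr\bigl(|\xi|\ge(1+2\epsilon_k)\sqrt{2\log k}\bigr)\le C(\log k)^2k^{-1-4\epsilon_k}\le s_k.$$
The last step holds because $k^{\epsilon_k}$ grows faster than every power of $\log k$. Substitute these bounds into $A_k=\epsilon_k^2(s_k+(1-2s_k)F_k)$. $\square$

Two consequences follow. First, $Q\to1$ as $k_0\to\infty$. Second, $A_k(x)\to1$ for each $x\ne0$, so $\sum_kR_kA_k=1$ off the cutoff.

**Lemma B.2 (The normalizer).** *Let $k_0$ be large. Then $\Sigma=1$ on $|x|\ge v_{k_0}$. If $K\ge k_0$ and $v_{K+1}<|x|\le v_K$, then*
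$$\Sigma(x)\ge Q(1+\epsilon_K/2),\qquad |x|^i|\Sigma^{(i)}(x)|\le C\quad(0\le i\le4).$$

*Proof.* On $|x|\ge v_{k_0}$, every $\zeta_k$ equals one. In the remaining case, $\zeta_k=1$ near $x$ for all $k>K$, so $\Sigma(x)\ge R_{K+1}(x)$. At the cutoff,
$$R_{K+1}(0)=Q\prod_{l>K}(1-A_l(0))^{-1}\ge Q\Bigl(1+\sum_{l>K}d_l\Bigr)\ge Q(1+\epsilon_{K+1}).$$
By Lemma B.1,
$$|R_{K+1}(x)-R_{K+1}(0)|\le\sum_{k_0\le l\le K}d_l\,\frac{v_K}{v_l}\le\frac C{\log K}.$$
For the last inequality, the terms with $l>K/2$ contribute $O(1/\log K)$, while $v_K/v_l\le\exp(-K\epsilon_K/3)$ for the others. The constant does not depend on $k_0$. Since $1/\log K=o(\epsilon_K)$, the lower bound follows.

For the derivatives, use the submultiplicative seminorm $[h]=\sum_{i\le4}|x|^i|h^{(i)}(x)|/i!$. For $k\le K$, Lemma B.1 gives $[A_k]\le4d_k$. Hence $[R_k]\le\prod_l(1+4d_l)\le C$. Also $[1-\zeta_k]\le C$. Near $x$ we have
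$$1-\Sigma=\sum_{k\le K}R_kA_k(1-\zeta_k),$$
so $[1-\Sigma]\le C\sum_kd_k\le C$. $\square$

*Proof of Theorem 4.2.* Constants may now depend on $f$ and, once it is fixed, on $k_0$.

**The tosses are well defined.** The one-sided limits of $g$ at the cutoff are $\nu\pm J$, so $|\nu|+|J|<1$. Choose $k_0$ large enough that $|J|/Q<1-|\nu|$. Then $\rho$ and $g^{\rm reg}$ belong to $\mathcal C$, we have $0<\rho<1$, and
$$|g^{\rm reg}|\le\max\Bigl\{\frac{|\nu|}{1-|J|/Q},\ \frac{2\|g\|_\infty}{1+\|g\|_\infty}\Bigr\}<1.$$
Step 1 therefore costs at most $C(\theta)$.

The function $g^{\rm sing}$ vanishes on $|x|\ge v_{k_0}$. Since $\rho\ge(1-\zeta)|J|/Q$, it satisfies
$$|g^{\rm sing}|\le Q|g-\nu|/|J|\le Q(1+c_f|x|),$$
where $c_f$ does not depend on $k_0$. Increase $k_0$ so that $c_fu_{k_0}\le\frac14$. For $v_{K+1}<|x|\le v_K$, Lemma B.2 gives
$$\frac{|g^{\rm sing}|}\Sigma\le\frac{1+\epsilon_K/4}{1+\epsilon_K/2}\le1-\frac{\epsilon_K}8.$$
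On the support of $\zeta_k$ we have $|x|\ge v_k/2>v_{2k}$. There $K<2k$, and so $\epsilon_K\ge\epsilon_k/2$. Together with the derivative bounds of Lemma B.2, this yields
$$m_k\in\mathcal C,\qquad |m_k|\le1-\epsilon_k/16,\qquad \|m_k\|_{C^4}\le Cv_k^{-4}.$$

By (7), we also have $\|S_k\|_{C^4}\le Cv_k^{-4}$. By (2), the screen and the final toss at stage $k$ together cost at most $C(\theta)\epsilon_k^{-4}u_k^{-2}$, which is $o(\epsilon_k^2V_k)$. Proposition 4.1 applies to $G_k$ because $s_k\ge V_k^{-1/10}$ for large $k$.

**Exactness.** Code pass as $+1$ and fail as $-1$. For $x\ne0$, the rule stops almost surely, and under every policy its mean output is
$$(1-\rho)g^{\rm reg}+\rho\sum_kR_kA_km_k=(1-\rho)g^{\rm reg}+\rho g^{\rm sing}=g.$$
At $x=0$, it runs forever with probability $\rho(0)Q=|J|$. Since $m_k(0)=0$, the pass and fail probabilities there differ by $(1-\rho(0))g^{\rm reg}(0)=\nu$. These two facts give the stated probabilities at the cutoff.

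**Cost.** Given that stage $k$ is reached, its mean cost is at most
$$(1+o(1))\,(S_k(x)+\epsilon_k^2)\,V_k\qquad(k\to\infty),$$
uniformly in $\pi$ and in bounded $\theta$. For fixed $x\ne0$, we have $A_k(x)\to1$ and $V_{k+1}/V_k\to1$. The total mean cost is therefore finite.

Now let $x\to0$, and define $n$ by $u_{n+1}\le|x|<u_n$. We split the stages into three ranges.

- For $k<n$, we have $S_k=\epsilon_k^2$. By (7), consecutive terms $\epsilon_k^2V_k$ eventually have ratio at least $1+\epsilon_k\ge1+\epsilon_n$. These stages cost $O(1)+O(\epsilon_nV_n)=o(V_n)$.
- At stage $n$, Lemma B.1 gives $S_n=(1+o(1))A_n$. Stages $n$ and $n+1$ together cost at most $(R_nA_n+R_{n+1}+o(1))V_n=(R_n+o(1))V_n$.
- For $k\ge n+1$, we have $A_k\ge1-o(1)$ uniformly, and $V_{k+1}\le2V_k$. The stages after $n+1$ therefore cost $o(V_n)$.

For each fixed $k$, continuity gives $\limsup_{x\to0}R_n(x)\le R_k(0)$. Hence this upper limit is at most $Q$. Near the cutoff, the search is entered with probability $|J|/Q$, so the total cost is at most $(|J|+o(1))V_n$. Finally, $\delta\sim|x|\sim u_n$ and $\log\log(1/u_n)\sim\log n$. Equation (7) now gives (3). $\square$

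### B.6 The lower bound

*Proof of Theorem 4.4.* Fix a side. Let $P_\delta$ be the law at distance $\delta$ on that side, and continue the item sequence arbitrarily after $\tau$. Let $\Lambda_t$ be the log-likelihood ratio of $P_\delta$ to $P_0$ on $\mathcal F_t$. Only the responses contribute to it. Under $P_\delta$, its $t$th increment has conditional mean $(\frac12+O(\delta))\delta^2I_{j_t}$ and conditional variance $(1+O(\delta))\delta^2I_{j_t}$, uniformly over $\mathcal J$.

By predictability, $n(v)=\max\{t:\mathcal I_t\le v\}$ is a bounded stopping time, and $\{\mathcal I_\tau\le v\}\in\mathcal F_{n(v)}$. Put $\ell=\log\log(1/\delta)$.

Suppose the bound fails. Then there are $c\in(0,2)$ and $q'\in(0,q)$ such that $\mathbb E_\delta\mathcal I_\tau\le cq'\ell\delta^{-2}$ for all small $\delta$. Consider the event
$$E_\delta=\{\ell^{-1}\delta^{-2}<\mathcal I_\tau\le c\ell\delta^{-2}\}.$$
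The relative entropy up to time $n(\ell^{-1}\delta^{-2})$ is $O(1/\ell)$. Pinsker's inequality gives $P_\delta(\mathcal I_\tau>\ell^{-1}\delta^{-2})\ge q-o(1)$. Markov's inequality gives $P_\delta(\mathcal I_\tau>c\ell\delta^{-2})\le q'$. Hence $P_\delta(E_\delta)\ge q-q'-o(1)$.

Choose $\gamma>0$ with $(1+\gamma)(c/2+\gamma)\le1$. At time $n(c\ell\delta^{-2})$, the predictable part of $\Lambda$ is at most $(c/2+O(\delta))\ell$, and the martingale part has variance $O(\ell)$. By Chebyshev's inequality, $\Lambda\le(c/2+\gamma)\ell$ at that time with $P_\delta$-probability $1-o(1)$. Changing measure gives
$$P_0(E_\delta)\ge(q-q'-o(1))\exp\bigl(-(c/2+\gamma)\ell\bigr).$$
Along $\delta_k=\exp(-k^{1+\gamma})$, the right side is eventually at least $(q-q')/(2k)$. The events $E_{\delta_k}$ are eventually disjoint, because $\delta_k/\delta_{k+1}\ge\exp(k^\gamma)$ while $\ell=O(\log k)$. Their probabilities cannot have an infinite sum, so we have a contradiction.

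Under (1), the bound on $q$ is immediate. For the last claim, the probabilities of passing by time $t$ and of failing by time $t$ are continuous in $\theta$. Approach the cutoff from each side and then let $t\to\infty$. This gives $P_0(\text{pass})\le\min f_\pm(0)$ and $P_0(\text{fail})\le1-\max f_\pm(0)$, where $f_\pm(0)$ are the one-sided limits of the pass curve. Thus $q\ge|J|$. $\square$

### B.7 Necessary features

*Proof of Proposition 5.1.* (a) Under the policy that repeats item $j$, the pass curve is a polynomial in $p_j(\theta)$. If it is nonconstant, its meromorphic continuation has poles, and all of them have real part $b_j$. This cannot hold for two items of different difficulty.

(b) Suppose the conditional pass probability $D(Y_1,Y_2,\ldots)$ is nondecreasing. Fix $\theta<\theta'<\theta_c$, and let $D_n=\mathbb E_\theta[D\mid Y_1,\ldots,Y_n]$. This is a nondecreasing function on $\{0,1\}^n$.

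Draw the first $n$ responses at ability $\theta'$ and the rest at $\theta$. By monotonicity, the resulting pass probability lies between those at $\theta$ and $\theta'$, so it equals $\alpha_1$. Thus $D_n$ has the same mean at $\theta'$ as at $\theta$. A nonconstant nondecreasing function on a finite cube would have a strictly larger mean at $\theta'$. Hence $D_n\equiv\alpha_1$.

The probability of passing by time $n$ given the first $n$ responses does not depend on ability, and it is at most $D_n$. Letting $n\to\infty$ shows that the pass probability is at most $\alpha_1$ at every ability. This contradicts $1-\alpha_0>\alpha_1$. $\square$

## C TECHNICAL LEMMA

**Lemma C.1 (Response curves and Bernstein polynomials).**

*(a) For $j,j'\in\mathcal J$, we have $p_j\in\mathcal C$, $\|p_j\|_{C^4}\le C$ and $\|p_j-p_{j'}\|_{C^4}\le C|j-j'|$. In particular, $\|\Gamma\circ p_j\|_{C^4}\le C\|\Gamma\|_{C^4}$ for every $\Gamma\in C^4[0,1]$.*

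*(b) If $g$ is as in Proposition 3.2, then $g=\Gamma_j\circ p_j$ for a function $\Gamma_j$ on $[0,1]$ with $\|\Gamma_j\|_\infty=\|g\|_\infty$ and $\|\Gamma_j\|_{C^5}\le M(C/r)^C$.*

*(c) If $|c_k|\le1$ for all $k$, the $i$th derivative of $p\mapsto\mathbb E\,c_{\mathrm{Bin}(n,p)}$ is at most $(2n)^i$ in modulus on $[0,1]$. For $m\ge5$, the function $p\mapsto\mathbb E\,\Gamma(\mathrm{Bin}(m,p)/m)$ is within $C\|\Gamma\|_{C^5}/\sqrt m$ of $\Gamma$ in $C^4[0,1]$.*

*Proof.* (a) Put $y=x+\frac12$, $\kappa=a_j/4\ge5$ and $c=\exp(a_j(\theta_c-b_j))$. Then
$$p_j=\frac{cy^\kappa}{cy^\kappa+(1-y)^\kappa},$$
extended by $0$ and $1$ outside $0\le y\le1$. The denominator is bounded below uniformly in $j$. The function $y^\kappa$ and its $\kappa$-derivative $y^\kappa\log y$ are bounded in $C^4[0,1]$, and their derivatives through order four vanish at $0$. The claims follow from the quotient and chain rules.

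(b) The inverse of $p_j$ is $x_j(p)=\sigma((\operatorname{logit}p-\log c)/\kappa)-\frac12$. The function $\Gamma_j=g\circ x_j$ is locally constant unless $|x_j(p)|\le\frac12-r$. In that range, $p(1-p)\ge(r/C)^C$, so the first five derivatives of $x_j$ are at most $(C/r)^C$. Apply the chain rule.

(c) The $i$th derivative equals
$$n(n-1)\cdots(n-i+1)\,\mathbb E(\nabla^ic)_{\mathrm{Bin}(n-i,p)},$$
where $\nabla$ is the forward difference. This gives the first bound. For the second, take $n=m$ and $c_k=\Gamma(k/m)$. The mean value theorem gives $m^i(\nabla^ic)_k=\Gamma^{(i)}(y_k)$ for some $y_k\in[k/m,(k+i)/m]$. For $i\le4$, the prefactor is $m^i(1+O(1/m))$, and $\mathbb E|y_{\mathrm{Bin}(m-i,p)}-p|\le C/\sqrt m$. Since $\Gamma^{(i)}$ has Lipschitz constant at most $C\|\Gamma\|_{C^5}$, the claim follows. $\square$
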